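# The order of convergence of the derivative-free spectral residual method: Sharp bounds and slow linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case order of convergence of DF-SANE is determined at solutions with a positive definite Jacobian, assuming that the safeguards on the spectral coefficient are inactive. Let $\kappa$ be the norm of the Jacobian divided by the smallest eigenvalue of its symmetric part. With the published parameters,
$$\limsup_{k\to\infty} k\|F(x_k)\|\le 50\kappa^2\|F(x_0)\|^{1/2},$$
and equality holds for a $2\times2$ linear system. In every dimension $n\ge2$, convergence is sublinear on an open set of linear systems, from almost every initial point. For normal positive definite linear systems, convergence is R-linear from every initial point exactly when all eigenvalues satisfy $|\arg\lambda|<\pi/4$. Without normality, the spectrum does not determine the order. Matching upper and lower iteration bounds for linear systems are also given, together with a modified acceptance test that restores linear convergence on strongly monotone Lipschitz systems.

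## 1 Introduction

We study the speed of the DF-SANE method of La Cruz, Martínez and Raydan [8] for the system
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n.$$
The method moves along $\pm F(x_k)$ with the Barzilai-Borwein steplength [1]. Its line search combines the memory of Grippo, Lampariello and Lucidi [7] with the summable tolerances of Li and Fukushima [10].

Local convergence to solutions with a positive definite Jacobian is proved in [8]. The order of convergence is left open there, and nonsymmetric linear systems are named as the first case to understand. The authors also suggest that clustered eigenvalues should help, as they do for Krylov methods.

For symmetric positive definite linear systems, the iteration without line search converges [11] R-linearly [3], and its sharp asymptotic factor was recently found by Yang and Yuan [12]. Dai, Liao and Li [4] proved superlinear convergence for certain nonsymmetric systems in two variables. La Cruz and Raydan [9] analyzed a globalized residual scheme for positive definite linear systems. The closest work is that of Grapiglia and Chorobura [5]. For mappings with a Lipschitz Jacobian, they obtained an $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluation bound for a related class of methods, and $O(|\log\varepsilon|)$ bounds for two methods designed for strongly monotone mappings.

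We show that DF-SANE itself admits no such logarithmic bound. For example, take
$$F(u,v)=(u-v,\;u+v),\qquad \|F(x_0)\|=1. \tag{1}$$
The matrix is a multiple of a rotation, and GMRES terminates in two steps. In exact arithmetic, DF-SANE with its published parameters needs more than $7\cdot10^7$ iterations to reach $\|F(x_k)\|\le10^{-6}$.

Section 2 analyzes the line search. Section 3 gives upper bounds with explicit constants, and Section 4 shows that these constants are attained. Section 5 examines the role of the spectrum, and Section 6 modifies the acceptance test.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm and $J(x)$ is the Jacobian of $F$.
- $f(x)=\|F(x)\|^2$, $F_k=F(x_k)$, $f_k=f(x_k)$, and $\bar f_k=\max\{f_j:\max(0,k-M+1)\le j\le k\}$.
- A matrix $J$, not necessarily symmetric, is *positive definite* if $\langle Jv,v\rangle>0$ for all $v\ne0$.

## 2 The algorithm and its line search

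Let $M\ge1$ be an integer and let $0<\gamma\le0.1$. Let $\{\eta_k\}$ be positive, nonincreasing and summable. The algorithm stops if $F_k=0$.

**Algorithm DF-SANE.**

**Step 1.** Take $\sigma_0=1$ and, for $k\ge1$,
$$\sigma_k=\frac{\|x_k-x_{k-1}\|^2}{\langle x_k-x_{k-1},F_k-F_{k-1}\rangle},$$
safeguarded so that $|\sigma_k|\in[\sigma_{min},\sigma_{max}]$. Set $d=-\sigma_kF_k$ and $\alpha_+=\alpha_-=1$.

**Step 2.** Test $x_k+\alpha_+d$ and then $x_k-\alpha_-d$. Accept as $x_{k+1}$ the first point that satisfies
$$f(x_k\pm\alpha_\pm d)\le\bar f_k+\eta_k-\gamma\alpha_\pm^2f_k, \tag{2}$$
and call its steplength $\alpha_k$. If both fail, multiply $\alpha_+$ and $\alpha_-$ by factors in $[0.1,0.5]$ and repeat Step 2.

We consider two backtracking rules.

- **Rule (P)** is the parabolic rule of [8]. If $y$ was rejected with steplength $\alpha$, the new steplength on that side is the projection of $\alpha^2f_k/(f(y)+(2\alpha-1)f_k)$ onto $[0.1\alpha,0.5\alpha]$.
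- **Rule (C)** is any rule that uses a common factor, so that $\alpha_+=\alpha_-$.

Statements apply to both rules unless one is specified. The *published parameters* are Rule (P), $M=10$, $\gamma=10^{-4}$ and $\eta_k=\|F_0\|/(1+k)^2$. An iteration is *forward* if it accepts $x_k+\alpha_+d$. It is *damped* if it rejects the first trial point $x_k+d$.

Our basic hypothesis is that
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|, \tag{3}$$
with $\mu>0$, at the iterates and trial points under consideration. We write $\kappa=L/\mu$. Two cases will recur.

- In the *linear case*, $F$ is affine with a positive definite matrix $J$. Then (3) holds with $\mu=\lambda_{min}((J+J^t)/2)$ and $L=\|J\|$.
- In the *smooth case*, $F$ is continuously differentiable, $x_k\to x_*$, $F(x_*)=0$, and $J=J(x_*)$ is positive definite. For large $k$, (3) holds with constants arbitrarily close to those of $J$.

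We always assume $\sigma_{min}<1/L$ and $1/\mu<\sigma_{max}$; the values in [8] are $10^{-10}$ and $10^{10}$. Under (3), the safeguards are then inactive and $\sigma_k\in[1/L,1/\mu]$ for $k\ge1$.

Suppose that $\sigma_k\in[1/L,1/\mu]$, and put $t=\mu\sigma_k\alpha_+$, so that $t\le\alpha_+\le\kappa t$. Expanding the square and using (3) gives the classical estimate
$$f(x_k+\alpha_+d)\le p(t)f_k,\qquad p(t)=1-2t+\kappa^2t^2. \tag{4}$$
Rejection of this point implies $(p(t)-1+\gamma\alpha_+^2)f_k>\eta_k$. Consequently,
$$x_k+\alpha_+d\text{ is rejected}\ \Longrightarrow\ t>\frac{2}{(1+\gamma)\kappa^2}. \tag{5}$$
Since $p(t)-1+\gamma\le\kappa^2$ on $[0,1]$, we also have
$$\text{iteration }k\text{ is damped}\ \Longrightarrow\ f_k>\eta_k/\kappa^2. \tag{6}$$

Rule (P) can make $\alpha_-$ smaller than $\alpha_+$, so a short uphill step might be accepted. The first proposition excludes this.

**Proposition 1.** *In the linear case all iterations are forward. In the smooth case all but finitely many are forward.*

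*Proof.* In the linear case, let $v=F_k/\|F_k\|$, $b=\sigma_k\langle Jv,v\rangle>0$ and $c=\sigma_k^2\|Jv\|^2$. Then
$$\varphi_\pm(\alpha):=f(x_k\pm\alpha d)/f_k=1\mp2b\alpha+c\alpha^2.$$
We claim that every execution of Step 2 satisfies
$$(c+\gamma)(\alpha_+-\alpha_-)\le1.98\,b. \tag{7}$$
This is obvious under Rule (C), and it holds initially under Rule (P).

Assume that (7) holds and both points are rejected. Then $\varphi_+(\alpha_+)+\gamma\alpha_+^2\ge1$, so $w:=c\alpha_++2-2b\ge2-\gamma>0$. Let $W(\cdot)$ be the projection onto $[2,10]$. The new steplengths are $\alpha_+/W(w)$ and $m(\alpha_-)$, where
$$m(\alpha)=\frac{\alpha}{W(c\alpha+2+2b)}.$$
The function $m$ is increasing and has Lipschitz constant at most $1/2$. Hence $(c+\gamma)(m(\alpha_+)-m(\alpha_-))\le0.99\,b$. It remains to prove the same bound for
$$E=(c+\gamma)\alpha_+\left(\frac1{W(w)}-\frac1{W(w+4b)}\right).$$
If $w\ge10$, then $E=0$. Otherwise write $W=W(w)$. We have $(c+\gamma)\alpha_+\le(W-1.9)+2b$, and the difference of reciprocals is at most $\min\{4b/W^2,\ 1/W-0.1\}$. Therefore,
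$$E\le b\left(\frac6W-\frac{7.6}{W^2}-0.2\right)\le b\left(\frac9{7.6}-0.2\right)<0.99\,b.$$
This proves (7). It follows that
$$[\varphi_-(\alpha_-)+\gamma\alpha_-^2]-[\varphi_+(\alpha_+)+\gamma\alpha_+^2]
=(\alpha_++\alpha_-)\big[2b-(c+\gamma)(\alpha_+-\alpha_-)\big]>0. \tag{8}$$
So the second point fails (2) whenever the first does.

In the smooth case, suppose that infinitely many iterations are not forward. By (5), the number of executions of Step 2 per iteration is bounded. Along a subsequence of these iterations it is constant, $F_k/\|F_k\|\to v$, and $\sigma_k\to\sigma>0$. The functions $f(x_k\pm\alpha d)/f_k$ converge uniformly on $[0,1]$ to the corresponding quadratics $\varphi_\pm$.

Passing to a further subsequence, all trial steplengths converge to positive limits. Under Rule (C) the limits on the two sides are equal. Under Rule (P) they obey the recursion above, because at a rejected point the denominator of the rule is at least $(2\alpha-\gamma\alpha^2)f_k$. Thus (8) holds in the limit. But acceptance of the second point after rejection of the first makes its left-hand side nonpositive, a contradiction. □

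We call iteration $k$ *regular* if $\sigma_k\in[1/L,1/\mu]$ and $\alpha_k$ equals the last value of $\alpha_+$. Under (3) and Rule (C), all iterations $k\ge1$ are regular. The same holds for Rule (P) in the linear case. In both situations, iteration $0$ is regular if $\mu\le1\le L$. In the smooth case all sufficiently late iterations are regular.

**Proposition 2.** *Assume (3), and let $t_0=0.2/((1+\gamma)\kappa^2)$. At a regular iteration, $t=\mu\sigma_k\alpha_k$ lies in $[t_0,1]$ and $f_{k+1}\le p(t)f_k$. If $\kappa>1$, then also*
$$(1+\gamma h(t))f_{k+1}\le\bar f_k+\eta_k,\qquad h(t)=t^2/p(t).$$

*Proof.* If there is no backtracking, then $t\ge1/\kappa\ge t_0$. Otherwise $t\ge t_0$ by (5).

If the iteration is not forward, the two final tests have the same right-hand side, so $f_{k+1}<f(x_k+\alpha_+d)$. In either case, (4) gives $f_{k+1}\le p(t)f_k$. Therefore $\alpha_k^2f_k\ge t^2f_k\ge h(t)f_{k+1}$, and (2) completes the proof. □

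If $\kappa<\sqrt2$, then $p<1$ on $[t_0,1]$, and regular iterations reduce $f$ Q-linearly. The interesting range is therefore $\kappa\ge\sqrt2$.

## 3 Upper bounds

We need some preliminary definitions. For $\kappa>1$, the function $p(t)^{M-1}(p(t)+\gamma t^2)$ increases for $t\ge\kappa^{-2}$. It is at most $1$ at $2/(\kappa^2+\gamma)$ and exceeds $1$ at $2/\kappa^2$. Let $t_*\in[2/(\kappa^2+\gamma),2/\kappa^2)$ be the point where it equals $1$, and define
$$\varrho=p(t_*),\qquad\delta=\gamma h(t_*).$$
Then $\varrho=(1+\delta)^{-1/M}$. Since $1/h(t)=\kappa^2-1+(1/t-1)^2$, the function $h$ increases on $(0,1]$. For $\kappa\ge\sqrt2$ we obtain
$$\frac{4\gamma}{(\kappa^2+\gamma)^2}\le\delta\le\frac{4\gamma}{\kappa^4}. \tag{9}$$

Theorem 1 says that $f_k$ is bounded by a geometric term with ratio $\varrho$ plus a multiple of the tolerance.

**Theorem 1.** *Assume (3) with $\kappa\ge\sqrt2$, and suppose that all iterations $k\ge m$ are regular. Then*
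$$f_k\le\varrho^{\,k-m}\bar f_m+\eta_m/\delta\qquad\text{for all }k\ge m. \tag{10}$$
*In particular, $f_k\to0$. If, moreover, $\eta_{k+1}/\eta_k\to1$, then*
$$\limsup_{k\to\infty}\frac{f_k}{\eta_k}\le\frac{\kappa^4}{4\gamma}. \tag{11}$$

*Proof.* Fix $t_1\in[t_*,2/\kappa^2)$. Since $\gamma\le0.1$,
$$\frac2{\kappa^2}-t_1\le\frac{2\gamma}{\kappa^2(\kappa^2+\gamma)}\le t_0.$$
The parabola $p$ is symmetric about $\kappa^{-2}$, so $p\le p(t_1)<1$ on $[t_0,t_1]$. Apply the first inequality of Proposition 2 when $t\le t_1$, and the second when $t>t_1$. This gives
$$f_{k+1}\le\max\left\{p(t_1)f_k,\ \frac{\bar f_k+\eta_k}{1+\gamma h(t_1)}\right\}. \tag{12}$$

To prove (10), take $t_1=t_*$. The inequality in (10) holds trivially at the indices that define $\bar f_m$. Suppose that it holds up to an index $k\ge m$. The first entry in (12) then satisfies the bound for $k+1$. The second is at most
$$\frac{\varrho^{\,k-M+1-m}\bar f_m+\eta_m/\delta+\eta_m}{1+\delta}
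=\varrho^{\,k+1-m}\bar f_m+\frac{\eta_m}\delta.$$
This proves (10). Since $m$ can be taken arbitrarily large, $f_k\to0$.

To prove (11), let $u_k=f_k/\eta_k$, and let $\bar u_k$ be the maximum of its last $M$ values. By (12),
$$u_{k+1}\le(1+o(1))\max\left\{p(t_1)u_k,\ \frac{\bar u_k+1}{1+\gamma h(t_1)}\right\}.$$
Thus $u_{k+1}\le q\bar u_k+1$ for some $q<1$ and all large $k$, so $\{u_k\}$ is bounded. Taking upper limits gives $\limsup u_k\le1/(\gamma h(t_1))$. Finally, let $t_1\to2/\kappa^2$, where $h=4/\kappa^4$. □

**Corollary 1.** *In the smooth case, with the published parameters and with $\kappa$ computed from $J(x_*)$,*
$$\limsup_{k\to\infty}k\|F_k\|\le50\,\kappa^2\|F_0\|^{1/2}.$$

*Proof.* If $\kappa<\sqrt2$, convergence is linear. Otherwise apply Proposition 1 and (11), letting the constants in (3) tend to those of $J(x_*)$. □

## 4 Lower bounds

Consider the classical test problem for Richardson iterations,
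$$F(x)=\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix}x,\qquad\omega=\sqrt{\kappa^2-1}>0. \tag{13}$$
Here $\mu=1$, $L=\kappa$ and $\sigma_k=1$ for all $k$. All iterations are forward, and
$$f_{k+1}=p(\alpha_k)f_k\ge(1-\kappa^{-2})f_k. \tag{14}$$

We say that the backtracking *passes through* $t$ if, at every iteration, $\alpha_+=t$ is tried unless a longer step is accepted. Theorem 2 shows that neither constant in Theorem 1 can be improved.

**Theorem 2.** *Apply DF-SANE to (13), with any $x_0\neq0$.*

*(a) If the backtracking passes through $2/\kappa^2$, then*
$$f_k\ge\min\left\{f_0,\ (1-\kappa^{-2})\frac{\kappa^4}{4\gamma}\eta_k\right\}\ \text{ for all }k,
\qquad\limsup_{k\to\infty}\frac{f_k}{\eta_k}\ge\frac{\kappa^4}{4\gamma}.$$

*(b) If it passes through $t_*$, then $f_k\ge(1-\kappa^{-2})\varrho^kf_0$ for all $k$, however small the tolerances are.*

*Proof.* (a) Put $t=2/\kappa^2$. Then $p(t)=1$, and $p(\alpha)\ge1$ for $\alpha\ge t$. So $f$ decreases at iteration $k$ only if $t$ is rejected. By (2), this requires $f_k>\eta_k/(\gamma t^2)$. The first assertion follows by induction from (14) and the monotonicity of $\eta_k$. Since $0<f_k\to0$, there are infinitely many decreases, which gives the second assertion.

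(b) Put $t=t_*\le1$. The identity $\varrho+\gamma t^2=\varrho^{1-M}$ implies
$$\varrho\ge1-\gamma t^2,\qquad\varrho^{M-1}\ge1-\gamma t^2,\qquad1.9\le\kappa^2t<2.$$
Call an iteration *long*, *critical* or *short* according as $\alpha_k>t$, $\alpha_k=t$ or $\alpha_k<t$. A critical iteration multiplies $f$ by $\varrho$. A long one has $\alpha_k\ge2t$, so it multiplies $f$ by at least
$$p(2t)=4\varrho-3+4t\ge1+3.6t.$$
If $t$ is rejected, the next trial $\alpha\in[0.1t,0.5t]$ satisfies $p(\alpha)\le1-\alpha$ and is accepted. Hence the factor of a short iteration lies between $1-\kappa^{-2}$ and $1-0.1t\le\varrho^{M-1}$.

The steplength $t$ satisfies (2) whenever $\bar f_k\ge\varrho^{1-M}f_k$. Suppose that iteration $i$ is short and iterations $i+1,\dots,k-1$ are critical. If $k-i\le M-1$, then $\bar f_k\ge f_i\ge\varrho^{1-M}f_k$. Otherwise $\bar f_k\ge f_{k-M+1}=\varrho^{1-M}f_k$. In both cases iteration $k$ is not short.

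Thus a long iteration occurs between any two short ones. The product of a long factor and a short factor is at least $(1+3.6t)(1-t/1.9)\ge1$. At most one short factor remains unpaired, and (b) follows. □

The hypotheses of Theorem 2 hold in the following situations.

- **Rule (C).** Every $t\in(0,1/2]$ is a positive integer power of some factor in $[0.1,0.5]$. So, for every $\kappa\ge2$, each of the two hypotheses holds for a suitable constant factor.
- **Rule (P).** On (13), the unprojected steplength is always $\kappa^{-2}$. The rule therefore passes through $t=10^{-j}$ whenever $t\ge\kappa^{-2}$. Part (a) applies with $\kappa^2=2\cdot10^j$, $j=0,1,\dots$. For part (b), solve $\varrho^{M-1}(\varrho+\gamma t^2)=1$ for $\varrho\in(0,1)$ and take $\kappa^2=(\varrho-1+2t)/t^2\in[2\cdot10^j-\gamma,\ 2\cdot10^j)$.

In particular, Corollary 1 is an equality for (13) when $\kappa^2=2\cdot10^j$. For example (1), part (a) gives $\|F_k\|\ge\min\{1,\sqrt{5000}/(k+1)\}$, which proves the count stated in the introduction.

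We can now determine the worst-case number of iterations in all the parameters at once.

**Corollary 2.** *Let $\kappa\ge\sqrt2$, $R\ge1$ and $0<\varepsilon\le R/2$. Use Rule (P) and $\eta_k=R/(1+k)^2$. Among affine systems that satisfy (3) with $\mu=1$, $L=\kappa$, and initial points with $\|F_0\|=R$, the largest number of iterations needed to reach $\|F_k\|\le\varepsilon$ is*
$$\Theta\left(\frac{M\kappa^4}{\gamma}\log\frac R\varepsilon+\frac{\kappa^2}{\varepsilon}\sqrt{\frac R\gamma}\right),$$
*with absolute implied constants. Under Rule (C), the upper bound also holds for nonlinear systems satisfying (3) with these constants.*

*Proof.* By (2), $\bar f_m\le R^2+\sum_k\eta_k\le3R^2$ for all $m$. Take $m=\lceil\sqrt{2R/\delta}/\varepsilon\rceil$ in (10). Then $f_k\le\varepsilon^2$ once
$$k-m\ge\frac{M\log(6R^2/\varepsilon^2)}{\log(1+\delta)}.$$
The upper bound follows from (9).

For the lower bound, choose $j$ with $2\cdot10^j\le\kappa^2<2\cdot10^{j+1}$, and put $t=10^{-j}<20/\kappa^2$. Both systems associated with $t$ above belong to the class. If $N$ iterations suffice, part (a) gives $N+1\ge\sqrt{R/(2\gamma)}/(t\varepsilon)$. For the system of part (b), the prefactor is at least $0.47$ and $\delta\le\gamma t^2/0.9$. Hence
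$$N\ge\frac{0.9M}{\gamma t^2}\log\frac{0.47R^2}{\varepsilon^2}.$$
The larger of these two bounds has the stated order. □

Attaining the constants required special values of $\kappa$. The next theorem shows that sublinear convergence requires no such tuning. Let $\Lambda$ be the largest eigenvalue of $(J+J^t)/2$.

**Theorem 3.** *(a) In the linear case, suppose that $J$ has an eigenvalue $\lambda$ with $|\lambda|^2\ge2\Lambda\operatorname{Re}\lambda$. Then $\limsup f_k/\eta_k\ge\kappa^{-2}$ for every $x_0$ outside an affine subspace of codimension two.*

*(b) In the smooth case, suppose that $\|Jv\|^2>2\Lambda\langle Jv,v\rangle$ for all $v\ne0$. Then $\liminf f_k/\eta_k>0$, unless the algorithm terminates finitely.*

*Proof.* (a) Real eigenvalues lie in $(0,\Lambda]$, so $\lambda$ is not real. Let $w\neq0$ satisfy $w^*J=\lambda w^*$, and suppose that $w^*F_0\ne0$. This excludes an affine subspace of real codimension two. Each iteration multiplies $w^*F_k$ by $1-\alpha_k\sigma_k\lambda\ne0$.

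At an undamped iteration $k\ge1$ we have $\sigma_k\ge1/\Lambda$, and so
$$|1-\sigma_k\lambda|^2=1+\sigma_k(\sigma_k|\lambda|^2-2\operatorname{Re}\lambda)\ge1.$$
Since $F_k\to0$, infinitely many iterations are damped. The assertion follows from (6).

(b) The hypothesis gives $\|v-\sigma Jv\|\ge q>1$ for all unit vectors $v$ and all $\sigma\ge1/\Lambda$. Also $\liminf\sigma_k\ge1/\Lambda$. Hence late undamped iterations do not decrease $f$.

Moreover, $J$ has no real eigenvalue. Therefore $\|v-aJv\|$ is bounded away from zero for $\|v\|=1$ and $|a|\le\sigma_{max}$. Together with (6), this gives $f_{k+1}\ge c\eta_k$ at every late damped iteration, for some $c>0$. By induction, $f_k\ge\min\{f_{k_0},c\eta_k\}$ for some $k_0$ and all $k\ge k_0$. □

With the published tolerances, $\|F_k\|$ is not $o(1/k)$ in case (a), and it has exact order $1/k$ in case (b). Strict inequality in (a) defines an open set of matrices. This set is nonempty for every $n\ge2$: take the direct sum of an identity matrix and (13) with $\omega>1$.

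Central differences for convection-diffusion provide another example. For $P>1$, the matrix $\operatorname{tridiag}(-1-P,\,2,\,-1+P)$ has $\Lambda<4$ and the eigenvalue $2+2i\sqrt{P^2-1}\cos\frac\pi{n+1}$. So (a) applies whenever $(P^2-1)\cos^2\frac\pi{n+1}\ge3$.

## 5 The role of the spectrum

Theorem 4 gives R-linear convergence for a class of Jacobians that contains a neighborhood of every symmetric positive definite matrix. This supports the prediction made in [8] for nearly symmetric problems. The proof adapts Raydan's induction over eigenvalues [11]; see [2, 3] for related arguments in the symmetric case.

**Theorem 4.** *Let $J_0$ be a real normal matrix whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\operatorname{Re}\lambda$. There is a neighborhood $U$ of $J_0$ such that, in the smooth case with $J(x_*)\in U$, $F_k\to0$ R-linearly.*

*Proof.* Let $A_k=\int_0^1J(x_k+s(x_{k+1}-x_k))\,ds$ and $a_k=\alpha_k\sigma_k$. By Propositions 1 and 2, for large $k$ the vectors $g_k=F_k$ satisfy
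$$g_{k+1}=(I-a_kA_k)g_k,\qquad\underline a\le a_k\le\overline a,\qquad a_{k+1}\langle A_kg_k,g_k\rangle\le\|g_k\|^2. \tag{15}$$
If $U$ is small, the positive constants $\underline a,\overline a$ depend only on $J_0$.

We first show that every solution of (15) with $A_k\equiv J_0$ tends to zero. Use an orthonormal complex eigenbasis, and proceed by induction on the real parts of the eigenvalues. Let $z_k$ be the modulus of a component with eigenvalue $\lambda$. Assume that all components with smaller real part tend to zero. By hypothesis, we can choose
$$\frac1{\operatorname{Re}\lambda}<a'<\frac{2\operatorname{Re}\lambda}{|\lambda|^2}.$$

Fix $\varepsilon>0$. If $k$ is large and $z_k\ge\varepsilon$, then $\langle J_0g_k,g_k\rangle\ge\|g_k\|^2/a'$. Hence $a_{k+1}\in[\underline a,a']$, and $z_{k+2}\le qz_{k+1}$ for a fixed $q<1$. So $z_k<\varepsilon$ infinitely often. Also, $z_{k+1}\le Cz_k$ for all $k$, with a fixed $C\ge1$. For large $l$, consider the last $k\le l-2$ with $z_k<\varepsilon$. We obtain $z_l\le z_{k+2}\le C^2\varepsilon$. Since $\varepsilon$ is arbitrary, $z_k\to0$.

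Next, there is an $N$ with the following property. If (15) holds for $0\le k\le N$ with $\|A_k-J_0\|\le1/N$, then $\|g_i\|\le\|g_0\|/2$ for some $1\le i\le N$. Otherwise, normalize $\|g_0\|=1$ and take a diagonal subsequence as $N\to\infty$. The limit solves (15) with $A_k\equiv J_0$ and has $\|g_k\|\ge1/2$ for all $k$, which is impossible.

Take $U$ inside the ball of radius $1/(2N)$ about $J_0$. From every sufficiently late iterate, the residual is then halved within $N$ iterations. Its growth per iteration is bounded, so convergence is R-linear. □

**Corollary 3.** *In the linear case with $J$ normal, DF-SANE with the published parameters converges R-linearly from every initial point if and only if all eigenvalues of $J$ satisfy $|\arg\lambda|<\pi/4$.*

*Proof.* The iterates converge by Proposition 2 and Theorem 1, so sufficiency follows from Theorem 4. If $|\arg\lambda|\ge\pi/4$, take $F_0\ne0$ in a real invariant plane associated with $\lambda$. The residuals stay in that plane, where $\Lambda=\operatorname{Re}\lambda$. Theorem 3(a) applies to the restriction. □

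Normality cannot be omitted. Consider
$$J_\beta=\begin{pmatrix}1+\beta&-1\\1&1-\beta\end{pmatrix},\qquad0<\beta<1.$$
Its eigenvalues $1\pm i\sqrt{1-\beta^2}$ satisfy $|\arg\lambda|<\pi/4$. A normal matrix with these eigenvalues gives R-linear convergence from every initial point, but $J_\beta$ does not when $\beta$ is small and the published tolerances are used.

**Theorem 5.** *Let $F(x)=J_\beta x$ with $\beta>0$ sufficiently small. Then $\limsup f_k/\eta_k\ge\kappa^{-2}$ for every $x_0$ outside a countable union of lines.*

*Proof.* By (6), it suffices to show that only countably many initial directions admit a run with finitely many damped iterations. All $O(\cdot)$ terms below are uniform in $k$ and in the run.

*Angular variables.* Identify $\mathbb R^2$ with $\mathbb C$, so that $J_\beta z=(1+i)z+\beta\bar z$. Let $\theta_k$ be a real determination of $2\arg F_k$ modulo $2\pi$, chosen so that $\theta_0\in[0,2\pi)$ and
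$$\theta_{k+1}=\theta_k+2\operatorname{Arg}\big(1-\alpha_k\sigma_k(1+i+\beta e^{-i\theta_k})\big),\qquad
\sigma_{k+1}=\frac1{1+\beta\cos\theta_k}. \tag{16}$$
For this theorem we use Rule (P), or Rule (C) with a constant factor; other versions of Rule (C) are not covered. Since $\kappa^2=2+O(\beta)$, (5) shows that a damped iteration backtracks only once.

The *itinerary* of a run is the set of its damped iterations. Once the itinerary is fixed, the increment in (16) is a Lipschitz function of $(\theta_k,\theta_{k-1})$ with constant $O(\beta)$. For $k=0$ it depends only on $\theta_0$. Let $\Delta_k$ be the difference between the angles of two runs with the same itinerary, and suppose that $\Delta_0\neq0$. Induction gives
$$\Delta_{k+1}=(1+O(\beta))\Delta_k\ne0\qquad\text{for all }k. \tag{17}$$

*Undamped iterations.* At an undamped iteration $k\ge1$, (16) becomes
$$\theta_{k+1}=\theta_k-\pi+2\arctan\frac{\beta(\cos\theta_{k-1}-\cos\theta_k)}{1-\beta\sin\theta_k}.$$
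Put $\psi_k=\theta_k+k\pi$ and $\Psi_k=\psi_k+2\beta\cos\theta_{k-1}$. The first-order terms cancel, leaving
$$\Psi_{k+1}-\Psi_k=-2\beta^2\sin\psi_k\,(\cos\psi_k+\cos\psi_{k-1})+O(\beta^3). \tag{18}$$
The derivatives of the remainder with respect to $\psi_k$ and $\psi_{k-1}$ are also $O(\beta^3)$.

Consider a run with a finite itinerary. For large $k$, both $\psi_k$ and $\psi_{k-1}$ equal $\Psi_k+O(\beta)$. Hence, for an absolute constant $B$,
$$\Psi_{k+1}=\Psi_k-2\beta^2(\sin2\Psi_k+e_k),\qquad|e_k|\le B\beta.$$
Every move is $O(\beta^2)$. Whenever $|\sin2\Psi_k|\ge2B\beta$, the move is toward the nearest multiple of $\pi$ and has length at least $2B\beta^3$. Consequently, there is an integer $m$ such that
$$\psi_k=m\pi/2+O(\beta)\qquad\text{for all large }k. \tag{19}$$

*The integer $m$ is odd.* Let $w$ be a left eigenvector of $J_\beta$, with eigenvalue $\lambda$. Since $\lambda$ is not real, $w^*F_k\ne0$ for all $k$. An undamped iteration $k+1$ changes $\log|w^*F|^2$ by
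$$\log\frac{1-\beta^2\sin^2\theta_k}{(1+\beta\cos\theta_k)^2}
=-2\beta\cos\theta_k+\beta^2\cos2\theta_k+O(\beta^3).$$
If $m$ were even, (19) would give $\cos\theta_k+\cos\theta_{k+1}=O(\beta^2)$ and $\cos2\theta_k=1+O(\beta^2)$. Two consecutive changes would add up to $2\beta^2+O(\beta^3)>0$. This contradicts $F_k\to0$.

*Counting the directions.* Suppose that two runs have the same finite itinerary and the same odd $m$, but $\Delta_0\ne0$. Let $D_k$ be the difference between their values of $\Psi_k$. By (17), $D_k=(1+O(\beta))\Delta_k\ne0$. In the region (19), both partial derivatives of the right-hand side of (18) equal $2\beta^2+O(\beta^3)$. The Mean Value Theorem and (17) give, for all large $k$,
$$D_{k+1}=(1+4\beta^2+O(\beta^3))D_k.$$
Thus $|D_k|\to\infty$, contradicting (19).

Each pair consisting of a finite itinerary and an integer $m$ therefore corresponds to at most one initial line. There are countably many such pairs. □

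## 6 A modified acceptance test

By (14), whose inequality holds for every real steplength, any method that moves along $\pm F_k$ needs $\Omega(\kappa^2\log(\|F_0\|/\varepsilon))$ iterations on (13) when $\kappa\ge\sqrt2$. Two changes to (2) attain this classical bound. We use a relative tolerance, as in [10], and we penalize the change in the residual, in the spirit of Griewank [6].

With Rule (C), test both points $x_k\pm\alpha d$ against the common threshold
$$\bar f_k+\min\left\{\eta_k,\frac{f_k}{(1+k)^2}\right\}-\gamma\alpha^2f_k-\gamma\|F(x_k+\alpha d)-F_k\|^2. \tag{20}$$
This requires no additional evaluation per trial and no knowledge of $\mu$ or $L$.

**Theorem 6.** *Assume (3) with $\mu\le1\le L$. With Rule (C) and the threshold (20),*
$$f_k\le4\left(1+\frac\gamma{12\kappa^2}\right)^{-k/M}f_0\qquad\text{for all }k.$$

*Proof.* Put $t=\mu\sigma_k\alpha$ and $z=\|F(x_k+\alpha d)-F_k\|^2/f_k\le\kappa^2t^2$. By (3), $f(x_k+\alpha d)\le(1-2t+z)f_k$. Rejection of this point therefore implies $(1+2\gamma)\kappa^2t>2$. So the backtracking ends with $1/(6\kappa^2)\le t\le1$.

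Since the threshold is common, $f_{k+1}\le(1-2t+z)f_k$ whichever point is accepted. If $z\le t$, then $f_{k+1}\le(1-t)f_k$. If $z>t$, then
$$zf_k\ge\frac z{1+z}f_{k+1}\ge\frac t2f_{k+1},$$
and we use (20). In both cases,
$$\left(1+\frac\gamma{12\kappa^2}\right)f_{k+1}\le\left(1+\frac1{(1+k)^2}\right)\bar f_k.$$
The result follows by induction, since $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$. □

## 7 Conclusions

For the squared residual merit function, in exact arithmetic and with inactive safeguards, we have proved the following.

1. At a solution with a positive definite Jacobian, the published method has residual $O(1/k)$. Neither this order nor the constant in Corollary 1 can be improved. Thus the convergence theorems of [8] cannot be strengthened to linear convergence, even for linear systems in two variables.
2. On linear systems, in the parameter range of Corollary 2, the worst-case iteration count is known up to absolute constants. Its logarithmic term is proportional to $M\kappa^4/\gamma$, and reducing the tolerances does not remove that term.
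3. For normal positive definite linear systems, $\pi/4$ is the exact angular threshold for R-linear convergence of the published method from every initial point. For nonnormal systems, the eigenvalues do not determine the order.
4. For fixed $M$ and $\gamma$, the test (20) gives the best dependence on $\kappa$ and $\varepsilon$ that residual steps allow.

Under Rule (P), the nonasymptotic bounds are proved only for linear systems, and the exact constants are shown to be attained only along a sequence of values of $\kappa$. A description of all nonnormal Jacobians that give R-linear convergence remains open.

## References

[1] J. Barzilai and J. M. Borwein (1988). Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8, pp. 141–148.

[2] Y. H. Dai (2003). Alternate step gradient method. *Optimization*, 52, pp. 395–415.

[3] Y. H. Dai and L. Z. Liao (2002). R-linear convergence of the Barzilai and Borwein gradient method. *IMA Journal of Numerical Analysis*, 22, pp. 1–10.

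[4] Y. H. Dai, L. Z. Liao and D. Li (2005). An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations. In *Optimization and Control with Applications*, Springer.

[5] G. N. Grapiglia and F. Chorobura (2021). Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations. *Computational and Applied Mathematics*, 40.

[6] A. Griewank (1986). The "global" convergence of Broyden-like methods with a suitable line search. *Journal of the Australian Mathematical Society, Series B*, 28, pp. 75–92.

[7] L. Grippo, F. Lampariello and S. Lucidi (1986). A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, 23, pp. 707–716.

[8] W. La Cruz, J. M. Martínez and M. Raydan (2004). Spectral residual method without gradient information for solving large-scale nonlinear systems of equations: Theory and experiments. Technical Report RT-04-08. Journal version: *Mathematics of Computation*, 75 (2006), pp. 1429–1448.

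[9] W. La Cruz and M. Raydan (2008). Residual iterative schemes for large-scale nonsymmetric positive definite linear systems. *Computational and Applied Mathematics*, 27, pp. 151–173.

[10] D. H. Li and M. Fukushima (2000). A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optimization Methods and Software*, 13, pp. 181–201.

[11] M. Raydan (1993). On the Barzilai and Borwein choice of steplength for the gradient method. *IMA Journal of Numerical Analysis*, 13, pp. 321–326.

[12] S. Yang and Y. X. Yuan (2026). The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.
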